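# Spectral Blind Graph Matching Can Fail on Asymmetric Graphs With Simple Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind graph matching seeks the node correspondence between two unknown graphs from signals observed on them. The spectral method of Liu, Scaglione and Wai, which extends Umeyama's algorithm, compares absolute values of sample eigenvectors. Its guarantee assumes a positive margin. We ask what remains if the graphs are only isomorphic and asymmetric, with distinct eigenvalues. For every fixed $d\ge 8$, we construct arbitrarily large unweighted, $d$-regular, asymmetric graphs on $n$ nodes whose eigenvalue gaps are at least $n^{-O(1)}$ and whose absolute eigenvector matrix has only $O(\log n)$ distinct rows. Given exact eigenvectors, the method matches $O(\log n)$ nodes in expectation. This order is the worst possible for bounded degree when all eigenvectors are used. For degree $n^{\Omega(1)}$, the number can be constant. With Gaussian signals, we prove for all filters, noise levels and sample sizes that the method, and a broad class of variants, matches $o(n)$ nodes of these graphs in expectation. Yet for fixed $d$ and suitable low-pass filters, a two-step method matches them exactly, with high probability, from $O(\log n)$ signals.

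## I. Introduction

Graph matching asks which node of one network corresponds to which node of another. Spectral methods answer this question by describing each node through eigenvectors and solving a linear assignment problem. Since an eigenvector is determined only up to sign, Umeyama [2] proposed comparing entrywise absolute values.

Liu, Scaglione and Wai [1] carried this idea to the blind setting, where only filtered graph signals are observed. They use $K$ selected eigenvectors of the two sample covariance matrices. Their error bound [1, Proposition 3] decays exponentially in the sample size, provided that the noise is small and a margin $\rho$ of the error-free similarity matrix is positive. Section IV of [1] also asserts that the error-free problem has a unique solution for isomorphic asymmetric graphs with distinct eigenvalues. If so, the method would be consistent on all such graphs, and the margin would be only a device of the proof.

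Positive results for related methods use further structure. The authors in [3] and [4] analyzed spectral methods on Gaussian random graphs. The works [5], [6] proved exactness of a convex relaxation under conditions on the inner products of the eigenvectors with the all-one vector. Minimax rates for aligning two copies of one covariance matrix were obtained in [7], with estimators not known to be efficient. When the topologies are known, isomorphism of graphs with simple spectrum takes polynomial time [8].

On the negative side, absolute values cannot separate *cospectral* nodes. Schwenk [9] used a tree with two cospectral nodes that no automorphism exchanges. For simple spectrum, cospectral nodes are strongly cospectral in the sense of [10]. Sin [11] found arbitrarily large sets of strongly cospectral nodes in Cayley graphs, which are vertex-transitive. More recently, [12] showed that spectral graph neural networks are incomplete on graphs with simple spectrum. The authors in [13] proved the same for the Weisfeiler–Leman hierarchy, using graphs with integer edge weights. These are the closest results we know. They do not determine how many nodes spectral matching can lose on an unweighted asymmetric graph, and they do not treat sampled signals.

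### A. Contributions

We show that the margin condition in [1] cannot be replaced by asymmetry and polynomially large spectral gaps, even if only a positive fraction of correct matches is required.

- We construct unweighted, asymmetric, $d$-regular graphs with gaps $n^{-O(1)}$ whose nodes form $O(\log n/\log d)$ cospectral classes of equal size. The degree may range from $8$ to about $n^{1/5}$ (Propositions 2 and 3). This disproves the uniqueness assertion above.
- We prove that every unweighted graph with simple spectrum and maximum degree $\Delta$ has at least $(\log_2 n)/(\Delta+1)$ classes (Proposition 1). With all eigenvectors known exactly, the worst-case expected number of correct matches is therefore $\Theta(\log n)$ for fixed $\Delta\ge8$, and $\Theta(1)$ for $\Delta=n^{\Omega(1)}$.
- For Gaussian signals, we prove failure at every sample size. The result covers every similarity score of the form (3) below, rounded by the Hungarian or the greedy method (Proposition 4).
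- For fixed degree and a family of low-pass filters, we show that the same instances can be solved in polynomial time from $O(\log n)$ signals (Proposition 5).

### B. Organization and Notations

Section II studies the error-free method. Section III gives the signal model and the construction, Section IV derives the performance limits, and Section V concludes. The longer proofs are in the appendices.

Graphs are undirected and unweighted, without loops or multiple edges, unless stated otherwise. A graph is *asymmetric* if its only automorphism is the identity. It has *simple spectrum* if its Laplacian $\mathbf L$ has distinct eigenvalues. For a $d$-regular graph with adjacency matrix $\mathbf A$ we have $\mathbf L=d\mathbf I-\mathbf A$, so our examples apply to either shift operator. We write $\overline{\mathbf V}$ for the entrywise absolute value of $\mathbf V$, $\mathbf 1$ for the all-one vector, and $[b]=\{1,\dots,b\}$. For $\xi,x\in\mathbb F_2^k$, the product $\xi\cdot x$ is taken modulo 2.

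## II. Error-Free Spectral Graph Matching

Let $\mathcal G_1=\mathcal G$ have $n$ nodes and simple spectrum. Let $\mathcal G_2$ be its image under a uniformly random permutation $\pi^\star$. The accuracy of an estimate $\hat\pi$ is
$$\operatorname{cor}(\hat\pi)=|\{u:\hat\pi(u)=\pi^\star(u)\}|.$$
Let $\mathbf V^{(1)},\mathbf V^{(2)}$ contain the orthonormal Laplacian eigenvectors in the same order, and let a subscript $K$ select the first $K$ columns. The error-free method of [1], [2] is
$$\hat\pi\in\arg\max_\pi\sum_u S_{u,\pi(u)},\qquad \mathbf S=\overline{\mathbf V}^{(1)}_K\big(\overline{\mathbf V}^{(2)}_K\big)^T. \tag{1}$$
With labels chosen so that $\pi^\star$ is the identity, the margin of [1] is $\rho=\min_u(S_{uu}-\max_{v\ne u}S_{vu})$.

Put two nodes in the same *class* if their rows of $\overline{\mathbf V}^{(1)}$ agree, and let $r(\mathcal G)$ be the number of classes. If $r(\mathcal G)<n$, then $\rho\le0$ for every $K$.

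**Lemma 1.** Every estimator that depends on $\pi^\star$ only through $\overline{\mathbf V}^{(2)}$ satisfies $\mathbb E\operatorname{cor}(\hat\pi)\le r(\mathcal G)$. Equality holds for every such estimator that solves (1) with $K=n$.

*Proof.* Given $\overline{\mathbf V}^{(2)}$, the permutation $\pi^\star$ is uniform among the bijections that preserve rows. A node in a class of size $s$ is thus matched correctly with probability $1/s$ if $\hat\pi$ preserves its row, and with probability zero otherwise. Each class contributes at most one to the expectation. For $K=n$ the rows are unit vectors, so the maximizers of (1) are exactly the row-preserving bijections. ∎

The next bound extends the sign-counting argument used for simple eigenvalues of walk-regular graphs [14], which corresponds to $r=1$.

**Proposition 1.** If $\mathcal G$ has simple spectrum and maximum degree at most $\Delta$, then $r=r(\mathcal G)$ satisfies
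$$n\le r\min\big\{2^{r\Delta},\,(1+\Delta/r)^{r^2}\big\}.$$
In particular, $r\ge(\log_2n)/(\Delta+1)$.

*Proof.* Fix a node $u_i$ in each class $i$, and let $d_{ij}$ be the number of its neighbors in class $j$. An eigenvector has the form $v(u)=\epsilon(u)\alpha_j$ for $u$ in class $j$, where $\epsilon(u)=\pm1$ and $\boldsymbol\alpha\neq\mathbf 0$. The eigenvalue equation at $u_i$, multiplied by $\epsilon(u_i)$, reads
$$\lambda\alpha_i=\deg(u_i)\alpha_i-\sum_j s_{ij}\alpha_j .$$
Here $s_{ij}$ is a sum of $d_{ij}$ signs, so it has $d_{ij}+1$ possible values. Hence each of the $n$ distinct eigenvalues is an eigenvalue of one of $\prod_{i,j}(d_{ij}+1)$ fixed $r\times r$ matrices. Since $\sum_jd_{ij}\le\Delta$, this product is at most $2^{r\Delta}$. By the AM–GM inequality it is also at most $(1+\Delta/r)^{r^2}$. ∎

*Remark 1 (Role of the edge weights).* With real weights, $r=1$ is easy to achieve. Take a normalized Hadamard matrix with a constant column as the eigenbasis, and choose distinct nonzero eigenvalues close to $n$. The difficulty is to obtain a small $r$ with $0/1$ weights, while keeping the spectrum simple and the graph asymmetric.

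## III. Blind Graph Matching on Layered Graphs

### A. System Model

As in [1], graph $\mathcal G_i$ produces $M$ signals
$$\mathbf y^{(i)}_j=\mathcal H_i(\mathbf L^{(i)})\mathbf x^{(i)}_j+\mathbf w^{(i)}_j,\qquad i=1,2,\quad j\in[M], \tag{2}$$
where the filters $\mathcal H_1,\mathcal H_2$ are real functions of the Laplacians. The signals form the columns of $\mathbf Y_i\in\mathbb R^{n\times M}$.

**Assumption 1.** The excitations $\mathbf x^{(i)}_j\sim\mathcal N(\mathbf 0,\mathbf I)$ and the noises $\mathbf w^{(i)}_j\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are independent of each other and of $\pi^\star$.

A *spectral assignment method* first computes scores
$$S_{uv}=\varphi\big([\mathbf Y_1]_{u,:},\,[\mathbf Y_2]_{v,:};\ \mathbf Y_1^T\mathbf Y_1,\ \mathbf Y_2^T\mathbf Y_2,\ \mathbf 1^T\mathbf Y_1,\ \mathbf 1^T\mathbf Y_2\big), \tag{3}$$
where $\varphi$ is any measurable real function. It then applies one of the two rounding rules of [1]:

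- The Hungarian rule returns a maximum-weight assignment.
- The greedy rule repeatedly selects the largest remaining entry and deletes its row and column.

Ties are broken at random. Formally, each score is paired with an independent uniform variable, and pairs are added componentwise and compared lexicographically.

*Example 1 (The method of [1]).* If $\mathbf z$ is a unit eigenvector of $\mathbf Y_i^T\mathbf Y_i$ with eigenvalue $\mu>0$, then $\mathbf Y_i\mathbf z/\sqrt\mu$ is the corresponding sample eigenvector. Its $u$-th entry depends only on $[\mathbf Y_i]_{u,:}$ and $\mathbf Y_i^T\mathbf Y_i$. Thus (1), with sample eigenvectors in place of the true ones, has the form (3). This holds for every $K\le\min_i\operatorname{rank}\mathbf Y_i$, including any $K$ chosen from the sample eigenvalues.

*Example 2 (Other spectral scores).* The form (3) allows arbitrary selection and weighting of eigenvectors according to the sample eigenvalues. It also allows products of eigenvectors with different indices, and weights involving their inner products with $\mathbf 1$. In particular, it contains the method of [3] applied to the sample covariances.

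### B. Twisted Links

Let $\Gamma=\mathbb F_2^k$. The characters $\chi_\xi(x)=2^{-k/2}(-1)^{\xi\cdot x}$, $\xi\in\Gamma$, form an orthonormal basis of $\mathbb R^\Gamma$, and each has constant absolute value. Joining copies of $\Gamma$ by translation-invariant edges therefore makes eigenvectors flat on each copy. However, every translation is then an automorphism. We need a link that maps characters to characters without being translation-invariant.

For $x,y\in\mathbb F_2^4$ and $z=x+y$, define the $16\times16$ binary matrix
$$\mathbf B_\circ(x,y)=z_1z_3+z_2z_4+y_4z_3z_4 \pmod 2. \tag{4}$$
The cubic term modifies a translation-invariant link in a way akin to Godsil–McKay switching [15].

Choose $j\geq0$ disjoint ordered quadruples of coordinates of $\Gamma$. The associated *link* $\mathbf B\in\{0,1\}^{\Gamma\times\Gamma}$ is the tensor product of $\mathbf B_\circ$ on each quadruple and the identity on the other coordinates. The last coordinate of each quadruple is called a *target*. The link is *twisted* if $j\ge1$.

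**Lemma 2.** A link with $j$ quadruples has all row and column sums equal to $6^j$. Moreover,
$$\mathbf B=\sum_{\xi\in\Gamma}\beta(\xi)\,\chi_\xi\chi_{\Phi(\xi)}^T, \tag{5}$$
where $1\le|\beta(\xi)|\le6^j$ and $\Phi$ is a bijection of $\Gamma$ fixing $0$. If $\xi\cdot t=\Phi(\xi)\cdot t'$ for all $\xi$, then $t=t'$ and $t$ vanishes at every target.

*Proof.* On $\mathbb F_2^4$, set $\Phi(\xi)=(\xi_1,\xi_2,\xi_3,\xi_4+\xi_1\xi_2)$ and $q(\xi)=\xi_1\xi_3+\xi_2\xi_4$. Then
$$q(\xi)+\xi\cdot x+\Phi(\xi)\cdot y=\xi_3(\xi_1+z_3)+\xi_4(\xi_2+z_4)+\xi_1z_1+\xi_2z_2+y_4\xi_1\xi_2 .$$
Summing the corresponding signs over $\xi_3,\xi_4$ forces $\xi_1=z_3$ and $\xi_2=z_4$. Therefore
$$\frac14\sum_\xi(-1)^{q(\xi)+\xi\cdot x+\Phi(\xi)\cdot y}=1-2\mathbf B_\circ(x,y),$$
or equivalently,
$$\mathbf B_\circ=6\chi_0\chi_0^T-2\sum_{\xi\ne0}(-1)^{q(\xi)}\chi_\xi\chi_{\Phi(\xi)}^T .$$
Tensor products give (5) and the row and column sums.

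For the last claim, $\Phi(\xi)\cdot t'$ equals $\xi\cdot t'$ plus one term $t'_{i_4}\xi_{i_1}\xi_{i_2}$ for each quadruple $(i_1,i_2,i_3,i_4)$. A function on $\mathbb F_2^k$ has a unique multilinear expansion, so the claim follows by comparing coefficients. ∎

Each twist thus imposes one linear equation on the surviving translations. Removing symmetries by linear equations over $\mathbb F_2$ is also the idea behind the multipedes of Gurevich and Shelah [16].

### C. Graph Construction

Let $m,d,b$ be integers with
$$8\le d\le2^m,\qquad C_1m/\ln d\le b\le2^m, \tag{6}$$
where $C_1\ge160$ is a sufficiently large absolute constant. Put
$$k=4m,\qquad c=\lfloor\log_6(d-2)\rfloor,\qquad w=4\lceil m/c\rceil.$$
Since $1\le c\le m$ and $d\le37^c$, we have $w\le32m/\ln d\le b/5$.

**Algorithm 1** (The layered graph).

1. Take the node set $[b]\times\Gamma$, and call $\{\ell\}\times\Gamma$ layer $\ell$.
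2. Split the $k$ coordinates into $m$ quadruples, and the quadruples into $\lceil m/c\rceil$ nonempty groups of size at most $c$. For each group, form four twisted links by shifting its quadruples cyclically by $0,1,2,3$ places. Every coordinate is a target of one of these $w$ links.
3. Name these links $\mathbf B_1,\mathbf B_3,\dots,\mathbf B_{2w-1}$, and set $\mathbf B_\ell=\mathbf I$ for all other $\ell<b$. Join $(\ell,x)$ to $(\ell+1,y)$ when $\mathbf B_\ell(x,y)=1$.
4. All nodes of layer $\ell$ now have the same degree, which is at most $6^c+1<d$. Write it as $d-D_\ell$. Draw $s_{\ell,1},\dots,s_{\ell,D_\ell}$ uniformly from $\Gamma$, with all draws independent. Join $(\ell,x)$ to each $(\ell,x+s_{\ell,j})$.

**Proposition 2.** Under (6), with probability at least $1/2$, Algorithm 1 returns a connected $d$-regular graph $\mathcal G$ on $n=16^mb$ nodes, without loops or multiple edges, such that:

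(i) $\mathcal G$ has simple spectrum, and all eigenvalue gaps are at least $(4d)^{-10b}$.

(ii) The classes of $\mathcal G$ are its layers, so $r(\mathcal G)=b$.

(iii) $\mathcal G$ is asymmetric.

(iv) For each $\ell\in[b]$ and $t\in\Gamma$, there is an orthogonal matrix $\mathbf Q$ with $\mathbf Q\mathbf L=\mathbf L\mathbf Q$, $\mathbf Q\mathbf 1=\mathbf 1$, and
$$(\mathbf Qf)(\ell,x)=f(\ell,x+t)\qquad\text{for all }f\in\mathbb R^n,\ x\in\Gamma .$$

*Proof.* See Appendix A. ∎

Properties (iii) and (iv) are compatible because $\mathbf Q$ need not act as a permutation on the other layers. Every translation of a single layer extends to a symmetry of the signal distribution, but no nonzero translation extends to an automorphism.

## IV. Performance Analysis

### A. Worst-Case Accuracy With Exact Eigenvectors

Let $R(N,\Delta)$ be the minimum of $r(\mathcal G)$ over connected asymmetric graphs with simple spectrum, maximum degree at most $\Delta$, and between $N/2$ and $N$ nodes. By Lemma 1, this is the worst-case expected accuracy of (1) with $K=n$. No other use of the absolute eigenvectors improves on it.

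**Proposition 3.** There are absolute constants $C,N_0$ such that, for $N\ge N_0$ and $8\le\Delta\le N$,
$$\frac{\log_2(N/2)}{\Delta+1}\le R(N,\Delta)\le C\,\frac{\ln N}{\ln\Delta}.$$
The upper bound is witnessed by a regular graph of degree $\min\{\Delta,\lfloor N^{1/5}\rfloor\}$ whose eigenvalue gaps are at least $N^{-C}$. In particular, $R=\Theta(\log N)$ for fixed $\Delta\geq 8$, and $R=\Theta(1)$ for $\Delta=N^{\Omega(1)}$.

*Proof.* The lower bound is Proposition 1. For the upper bound, let $d=\min\{\Delta,\lfloor N^{1/5}\rfloor\}$ and $b_m=\lceil C_1m/\ln d\rceil$. Take the largest $m$ with $16^mb_m\le N$, and set $b=\lfloor N/16^m\rfloor$. Then $N/2\le16^mb\le N$ and
$$b_m\le b<16b_{m+1}=O(\ln N/\ln d).$$
Hence $2^m=\Omega((N/\ln N)^{1/4})$, and (6) holds for large $N$. Now apply Proposition 2, noting that $\ln d=\Theta(\ln\Delta)$ and $b\ln(4d)=O(\ln N)$. ∎

*Remark 2 (Uniqueness and the margin).* On these graphs, (1) with $K=n$ has $((n/b)!)^b$ maximizers, and exactly one is an isomorphism. Proposition 3 of [1] is not contradicted, because $\rho\le0$ for every $K$.

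*Remark 3 (Cospectral nodes).* For $\Delta=N^{\Omega(1)}$, we obtain asymmetric graphs that split into a bounded number of strongly cospectral classes, each of linear size.

### B. Accuracy With Finitely Many Signals

Lemma 1 does not apply to sample eigenvectors. Sampling separates the equal rows, and the resulting fluctuations might favor the correct matching. We show that they cannot produce a positive fraction of correct matches.

A *combinatorial line* in $[4]^k$ is a set of four words obtained as follows. Choose a nonempty set of positions, fix the letters outside it, and write one common letter in all chosen positions. Let $\varepsilon_k$ be the largest density of a subset of $[4]^k$ containing no such line. The density Hales–Jewett theorem [17] states that $\varepsilon_k\to0$ as $k\to\infty$.

**Proposition 4.** Let $\mathcal G$ be a graph from Proposition 2, and let Assumption 1 hold. For all filters, all $\sigma\ge0$, all $M\ge1$, and every spectral assignment method,
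$$\mathbb E\operatorname{cor}(\hat\pi)\le\varepsilon_{4m}\,n,\qquad \Pr(\hat\pi=\pi^\star)\le\frac bn . \tag{7}$$
Suppose in addition that both signal covariance matrices are nonsingular and have distinct eigenvalues, ordered in the same way along the Laplacian eigenvectors. Then the method of [1] with $K=n$ satisfies
$$\lim_{M\to\infty}\mathbb E\operatorname{cor}(\hat\pi)=b. \tag{8}$$

*Proof.* See Appendix B. ∎

Since $n\le32^m$, the first bound in (7) is $o(n)$, uniformly in all other parameters. For the graphs of Proposition 3, the second is $O((\log n)/n)$. Thus neither additional samples nor a better eigenvalue-based choice of $K$ can make up for the missing margin.

### C. Comparison With Two-Step Matching

The signals nevertheless determine the matching. We show this for the type of filter used in the experiments of [1].

**Proposition 5.** Fix $d\ge8$, $\sigma\ge0$ and $\alpha_1,\alpha_2\in(0,1/(4d)]$. Let $\mathcal H_i(\mathbf L)=(\mathbf I+\alpha_i\mathbf L)^{-1}$, let $\mathcal G$ be a graph from Proposition 2, and let Assumption 1 hold. There are a constant $C'=C'(d,\sigma,\alpha_1,\alpha_2)$ and a polynomial-time algorithm, using only $d$ and the signals, that recovers $\pi^\star$ with probability at least $1-1/n$ whenever $M\ge C'\ln n$.

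*Proof.* Consider one graph, with filter parameter $\alpha$, and put $\tau=\alpha/(1+\alpha d)\le1/(5d)$. Off the diagonal, its covariance equals
$$(1+\alpha d)^{-2}\sum_{j\ge1}(j+1)\tau^j\mathbf A^j .$$
On an edge, the sum is at least $2\tau$. Entries of $\mathbf A^j$ are at most $d^{j-1}$, so on a non-edge the sum is at most
$$\tau\sum_{j\ge2}(j+1)5^{1-j}=13\tau/16.$$
This separation does not depend on $n$, and each signal coordinate has variance at most $1+\sigma^2$.

By Bernstein's inequality and a union bound, with probability at least $1-1/n$, the $d$ largest off-diagonal entries in every row of both sample covariances identify the neighbors of that node. The algorithm of [8] then finds an isomorphism in polynomial time. It equals $\pi^\star$ because $\mathcal G$ is asymmetric. ∎

## V. Conclusions

Asymmetry and polynomially large spectral gaps do not make spectral blind matching consistent. With exact absolute eigenvectors, the worst-case expected number of correct matches is logarithmic for each fixed degree bound of at least eight, and constant for polynomial degree. With Gaussian signals, all spectral assignment methods match a vanishing fraction of the constructed graphs, whatever the sample size.

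We have not determined the order of $R(N,\Delta)$ for $3\le\Delta\le7$, or for unbounded $\Delta=N^{o(1)}$. It also remains open whether the first bound in (7) can be improved to $O(b)$ for every $M$.

## Appendix A: Proof of Proposition 2

We use the following lemma on tridiagonal matrices.

**Lemma 3.** Let $d\ge8$ and $\Lambda=(4d)^b$. Let $\mathbf J$ be a symmetric tridiagonal $b\times b$ matrix, with integer diagonal entries $a_\ell\in[-d,d]$ and off-diagonal entries satisfying $1\le|\beta_\ell|\le d$.

(a) The eigenvalues of $\mathbf J$ are simple, and any two in $[-d,d]$ differ by at least $\Lambda^{-3}$.

(b) Suppose the $\beta_\ell$ are deterministic and the $a_\ell$ are independent. Suppose also that, for $2h$ consecutive indices $\ell<b$, we have $\beta_\ell=1$ and $a_\ell$ is a sum of $d-2$ independent uniform signs. Then, for every $\lambda\in[-d,d]$,
$$\Pr\big(\operatorname{dist}(\lambda,\operatorname{spec}\mathbf J)\le\Lambda^{-10}\big)\le4d^{-c_0h},$$
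where $c_0>0$ is an absolute constant.

*Proof.* See Appendix C. ∎

Let $\mathbf A$ be the symmetric block tridiagonal matrix whose block $(\ell,\ell+1)$ is $\mathbf B_\ell$, and whose block $(\ell,\ell)$ is the sum of the matrices of translation by $s_{\ell,1},\dots,s_{\ell,D_\ell}$. It is nonnegative with row sums $d$, so its spectrum lies in $[-d,d]$.

If the $s_{\ell,j}$ are nonzero and distinct within each layer, then $\mathbf A$ is the adjacency matrix of a graph without loops or multiple edges. This condition fails with probability at most
$$bd^2/2^k\le2^{-m}\le1/8.$$

**Block diagonalization.** Let $\Phi_\ell$ and $\beta_\ell(\cdot)$ be given by Lemma 2 for $\mathbf B_\ell$. For $\xi\in\Gamma$, define $\xi^{(1)}=\xi$ and $\xi^{(\ell+1)}=\Phi_\ell(\xi^{(\ell)})$. Each map $\xi\mapsto\xi^{(\ell)}$ is a deterministic bijection fixing $0$.

Let $f_{\ell,\xi}$ equal $\chi_{\xi^{(\ell)}}$ on layer $\ell$ and zero elsewhere. These vectors form an orthonormal basis of $\mathbb R^n$. By (5), the space
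$$W_\xi=\operatorname{span}\{f_{1,\xi},\dots,f_{b,\xi}\}$$
is invariant under $\mathbf A$. On it, $\mathbf A$ acts as a tridiagonal matrix $\mathbf J_\xi$, with deterministic off-diagonal entries $\beta_\ell(\xi^{(\ell)})$ and diagonal entries
$$a_\ell(\xi)=\sum_{j=1}^{D_\ell}(-1)^{\xi^{(\ell)}\cdot s_{\ell,j}} . \tag{9}$$

**Property (i).** Lemma 3(a) separates the eigenvalues within each $\mathbf J_\xi$. Now fix $\xi\ne0$ and $\eta\ne\xi$. For every $\ell$ we have $\xi^{(\ell)}\notin\{0,\eta^{(\ell)}\}$. Hence, for uniform $s$, the bit $\xi^{(\ell)}\cdot s$ is uniform and independent of $\eta^{(\ell)}\cdot s$. It follows that $\mathbf J_\xi$ is independent of $\mathbf J_\eta$, and that its diagonal entries are independent sums of uniform signs.

For $2w+1\le\ell\le b-1$, we have $\mathbf B_\ell=\mathbf I$ and $D_\ell=d-2$. Since $b\ge5w$ and $w\geq4$, Lemma 3(b) applies to $\mathbf J_\xi$ with
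$$h=\lfloor(b-1-2w)/2\rfloor\ge b/4.$$
Condition on $\mathbf J_\eta$, apply the lemma to each of its $b$ eigenvalues, and sum over $(\xi,\eta)$. The probability that two different blocks have eigenvalues within $\Lambda^{-10}$ is at most
$$4^{k+1}b\,d^{-c_0b/4}\le\big(4^{4m+1}e^{-c_0C_1m/8}\big)\big(b\,8^{-c_0b/8}\big).$$
By (6), $b\ge C_1$. For a sufficiently large absolute $C_1$, the first factor is at most $1/4$ and the second is at most $1$. Outside this event, (i) holds. The Laplacian eigenvalue $0$ is then simple, so the graph is connected.

**Property (ii).** Given (i), each unit eigenvector has the form $\sum_\ell\psi_\ell f_{\ell,\xi}$, where $\boldsymbol\psi$ is a unit eigenvector of some $\mathbf J_\xi$. Its absolute value on layer $\ell$ is the constant $2^{-k/2}|\psi_\ell|$. So every layer lies in one class.

Suppose that layers $\ell\ne\ell'$ lie in the same class. Then $\psi_\ell^2=\psi_{\ell'}^2$ for all these eigenvectors, and the spectral decomposition of $\mathbf J_\xi$ gives $a_\ell(\xi)=a_{\ell'}(\xi)$ for all $\xi$. By (9) and Fourier inversion, these equations determine the multiset $\{s_{\ell,j}\}_j$ from $\{s_{\ell',j}\}_j$. In particular, they force $s_{\ell,1}$ into a set of size at most $d$ that is independent of it. The probability that the equations hold for some pair of layers is therefore at most $b^2d/2^k\le1/8$.

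The three failure probabilities sum to at most $1/2$. The rest of the proof is deterministic, outside these events.

**Property (iii).** Let $\mathbf P$ be the matrix of an automorphism. By (i), it maps each eigenvector to plus or minus itself, so it preserves every $W_\xi$.

The space $W_0$ consists of the functions that are constant on layers. Thus $\mathbf P$ permutes the layers, and it either fixes or reverses the path they form. Reversal is impossible, because $\mathbf B_1$ has degree at least $6$ while $\mathbf B_{b-1}$ has degree $1$. Hence $\mathbf P$ preserves each layer, and $\mathbf Pf_{\ell,\xi}=\pm f_{\ell,\xi}$ for all $\ell,\xi$.

On layer $\ell$, the permutation $\mathbf P$ is diagonal in the character basis. It therefore commutes with all translations, and so is itself a translation, say by $t_\ell$. Its sign on $f_{\ell,\xi}$ is $(-1)^{\xi^{(\ell)}\cdot t_\ell}$. Since $\mathbf P$ commutes with $\mathbf A$ and no off-diagonal entry $\beta_\ell(\xi^{(\ell)})$ vanishes, consecutive signs agree. This gives
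$$\eta\cdot t_\ell=\Phi_\ell(\eta)\cdot t_{\ell+1}\qquad\text{for all }\eta\in\Gamma,\ \ell<b.$$
By Lemma 2, all $t_\ell$ are equal and vanish at every target. Every coordinate is a target, so $\mathbf P=\mathbf I$.

**Property (iv).** Let $\mathbf Q$ act on $W_\xi$ as the scalar $(-1)^{\xi^{(\ell)}\cdot t}$. It is orthogonal, commutes with $\mathbf L$, and fixes $\mathbf 1\in W_0$. The identity $(\mathbf Qf)(\ell,x)=f(\ell,x+t)$ holds for $f=f_{\ell,\xi}$ by the definition of the characters. For $f=f_{\ell',\xi}$ with $\ell'\ne\ell$, both sides vanish. It thus holds for all $f$. ∎

## Appendix B: Proof of Proposition 4

Relabeling $\mathcal G_2$ only permutes the columns of $\mathbf S$, so we may take $\pi^\star$ to be the identity. We regard the tie-breaking variables as part of the scores. Almost surely, each rounding rule then has a unique output on every square submatrix.

Both rules are *hereditary*: if some cells belong to the output, then the rule selects exactly those cells on the submatrix formed by their rows and columns. For the Hungarian rule, a better assignment of the submatrix would improve the full assignment. For the greedy rule, the first of those cells to be selected is the largest entry of the submatrix, and induction applies.

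Fix a layer $\ell$, and let $Z(x,y)=S_{(\ell,x),(\ell,y)}$ for $x,y\in\Gamma$. Let $\mathbf Q$ be given by Proposition 2(iv). It commutes with the covariance $\mathcal H_2(\mathbf L)^2+\sigma^2\mathbf I$, so $(\mathbf Y_1,\mathbf Q\mathbf Y_2)$ has the same law as $(\mathbf Y_1,\mathbf Y_2)$. Replacing $\mathbf Y_2$ by $\mathbf Q\mathbf Y_2$ preserves $\mathbf Y_2^T\mathbf Y_2$ and $\mathbf 1^T\mathbf Y_2$, and translates the rows in layer $\ell$. By (3),
$$\big(Z(x,y+t)\big)_{x,y}\overset{\text{law}}{=}\big(Z(x,y)\big)_{x,y}\qquad\text{for every }t\in\Gamma. \tag{10}$$

**Exact recovery.** Let $\pi_\ell$ be the output of the rounding rule on $Z$. If $\hat\pi$ is the identity, then so is $\pi_\ell$, by heredity. By (10), $\pi_\ell$ equals each of the $2^k$ translations with the same probability. Hence $\Pr(\hat\pi=\pi^\star)\le2^{-k}=b/n$.

**Partial recovery.** Call two cells of $Z$, in distinct rows and columns, *compatible* if the rule selects them on their $2\times2$ submatrix. For each $t\in\Gamma$, let $E_t$ be a largest pairwise compatible subset of the diagonal $\{(x,x+t):x\in\Gamma\}$. By heredity, at most $|E_0|$ nodes of layer $\ell$ are matched correctly. By (10), all $|E_t|$ have the same distribution.

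The disjoint union $E=\bigcup_tE_t$ contains no four cells
$$(x,y),\quad(x+a,y+a),\quad(x+a,y),\quad(x,y+a)\qquad\text{with }a\ne0. \tag{11}$$
Indeed, the first two would lie in $E_{x+y}$ and the last two in $E_{x+y+a}$. The rule would then select both assignments of the same $2\times2$ matrix.

Identify $\Gamma\times\Gamma$ with $(\mathbb F_2^2)^k=[4]^k$. Every combinatorial line has the form (11), with $a$ the indicator of its varying positions. Hence $|E|\le\varepsilon_k4^k$, and
$$\mathbb E|E_0|=2^{-k}\,\mathbb E|E|\le\varepsilon_k2^k .$$
Summing over the $b$ layers completes the proof of (7).

**The limit (8).** Under the additional hypotheses, the sample eigenvectors converge in probability, up to sign, to the true ones. Thus $\mathbf S$ converges to the Gram matrix of the rows of $\overline{\mathbf V}^{(1)}$. By Proposition 2(ii), its entries equal $1$ within layers and are strictly smaller between layers.

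With probability tending to one, either rule therefore maps every layer to itself. By heredity, $\hat\pi$ then agrees with $\pi_\ell$ on layer $\ell$. By (10), each $\pi_\ell(x)$ is uniform on $\Gamma$, so $\pi_\ell$ has exactly one fixed point in expectation. Summing over the layers gives (8). ∎

## Appendix C: Proof of Lemma 3

Part (b) is a Wegner-type estimate for a discrete random potential; see [18] for the Bernoulli case. Bounding an averaged unitary action of the transfer matrices is an idea of Shubin, Vakilian and Wolff [19]. We give a direct proof, since we need the dependence on $d$.

Set $\beta_b=1$. For $\lambda\in[-d,d]$, define
$$\mathbf T_\ell(\lambda)=\begin{pmatrix}(\lambda-a_\ell)/\beta_\ell&-1/\beta_\ell\\ \beta_\ell&0\end{pmatrix}.$$
Each $\mathbf T_\ell$ has determinant $1$ and norm at most $3d$. Let $p_1=1$, and let $p_{\ell+1}(\lambda)$ be the top-left entry of $\mathbf T_\ell\cdots\mathbf T_1$. The three-term recurrence shows that an eigenvector with eigenvalue $\lambda$ is a multiple of $\mathbf p(\lambda)=(p_1,\dots,p_b)$, and that
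$$p_{b+1}(\lambda)=\frac{\det(\lambda\mathbf I-\mathbf J)}{\beta_1\cdots\beta_b}. \tag{12}$$

**Part (a).** Since the $\beta_\ell$ are nonzero, every eigenvector is determined by its first entry. So all eigenvalues are simple.

For distinct eigenvalues $\lambda,\lambda'\in[-d,d]$, the vectors $\mathbf p(\lambda)$ and $\mathbf p(\lambda')$ are orthogonal and have norm at least $1$. Also, $\|\mathbf T_\ell(\lambda)-\mathbf T_\ell(\lambda')\|\le|\lambda-\lambda'|$. Telescoping the matrix products gives
$$1\le\|\mathbf p(\lambda)-\mathbf p(\lambda')\|_2\le b^{3/2}(3d)^b|\lambda-\lambda'|\le\Lambda^3|\lambda-\lambda'| .$$

**Part (b): an operator bound.** For $g\in SL_2(\mathbb R)$, the map $U_gf=f\circ g^{-1}$ is unitary on $L^2(\mathbb R^2)$, and $U_{gg'}=U_gU_{g'}$. Write
$$\mathbf N(u)=\begin{pmatrix}1&u\\0&1\end{pmatrix},\qquad \mathbf R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
At the $2h$ distinguished indices, $\mathbf T_\ell=\mathbf N(\lambda-a_\ell)\mathbf R$.

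Let $a$ be a sum of $D=d-2$ independent uniform signs, and set $\mathcal M=\mathbb E\,U_{\mathbf N(-a)}$. This is a self-adjoint contraction, because $a$ is symmetric. For two consecutive distinguished indices,
$$\mathbb E\,U_{\mathbf T_{\ell+1}\mathbf T_\ell}=U_{\mathbf N(\lambda)}\,\mathcal MU_{\mathbf R}\mathcal M\,U_{\mathbf N(\lambda)\mathbf R}. \tag{13}$$

Let $\Pi$ be multiplication by the indicator of the cone $\{(s,t):|s|<|t|\}$. The matrix $\mathbf N(u)$ adds $u$ to the ratio $s/t$. Distinct values of $a$ differ by at least $2$, so the corresponding images of the cone are disjoint. Consequently,
$$\|\Pi\mathcal M\|^2=\|\mathcal M\Pi\|^2=\sum_j\Pr(a=j)^2=4^{-D}\binom{2D}{D}.$$
The rotation $\mathbf R$ exchanges the cone and its complement, up to a null set. Hence $U_{\mathbf R}=\Pi U_{\mathbf R}+U_{\mathbf R}\Pi$, and
$$\|\mathcal MU_{\mathbf R}\mathcal M\|\le\theta:=2\Big(4^{-D}\binom{2D}{D}\Big)^{1/2}.$$
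The number $\theta$ decreases with $D$, satisfies $\theta^2=924/1024$ at $D=6$, and is at most $2(\pi D)^{-1/4}$. Thus $\theta\le d^{-c_0}$ for all $d\ge8$, with an absolute $c_0>0$.

Now let $g=\mathbf T_b\cdots\mathbf T_1$. Its factors are independent. Applying (13) to $h$ disjoint pairs, and bounding the other averaged factors by $1$, we obtain
$$\|\mathbb E\,U_g\|\le d^{-c_0h}. \tag{14}$$

**Part (b): the probability bound.** Define
$$\Omega=\{(s,t):\Lambda^2\le|s|\le\Lambda^4,\ |st|\le1\},\qquad \Omega'=\{(s,t):1\le|t|\le\Lambda^6,\ |st|\le4\}.$$
Their areas are $8\ln\Lambda$ and $96\ln\Lambda$. Let $\mathcal E$ be the event $\operatorname{dist}(\lambda,\operatorname{spec}\mathbf J)\le\Lambda^{-10}$. We claim that $g\Omega\subseteq\Omega'$ on $\mathcal E$.

All entries of $g$ have absolute value at most $\Lambda$. Every eigenvalue of $\mathbf J$ is within $4d$ of $\lambda$, so (12) gives $|g_{11}|\le\Lambda^{-9}$ on $\mathcal E$. From $\det g=1$ we then get
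$$|g_{21}|\ge\frac1{2\Lambda},\qquad |g_{11}g_{22}+g_{12}g_{21}|\le2.$$
For $(s,t)\in\Omega$ we have $|t|\le\Lambda^{-2}$. Its image $(s',t')=(g_{11}s+g_{12}t,\ g_{21}s+g_{22}t)$ therefore satisfies
$$1\le\Lambda/2-1/\Lambda\le|t'|\le\Lambda^5+1\le\Lambda^6$$
and
$$|s't'|\le|g_{11}g_{21}|s^2+2|st|+|g_{12}g_{22}|t^2\le1+2+1=4 .$$
This proves the claim. Together with (14), it gives
$$\Pr(\mathcal E)\,|\Omega|\le\mathbb E\,|g\Omega\cap\Omega'|=\langle(\mathbb E\,U_g)1_\Omega,1_{\Omega'}\rangle\le d^{-c_0h}\sqrt{|\Omega|\,|\Omega'|}.$$
Hence $\Pr(\mathcal E)\le\sqrt{12}\,d^{-c_0h}\le4d^{-c_0h}$. ∎
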